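# The Optimal Inf-Max Upper Bound for Strategic Communication via the Gray-Wyner Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder commits to a code for the Gray-Wyner network, and two decoders then play the Bayes-Nash equilibrium that is worst for it. Bou Rouphael and Le Treust bound its long-run cost by the infimum of the worst equilibrium cost over a set of one-shot information structures that depends only on the source and the rates. We determine the best upper bound of this form, for finite alphabets and arbitrarily small rate slack. It is given by four rate inequalities and a symmetry condition: the source must be independent of the orbit of the pair of signals under the isomorphisms of their correlation. For structures without redundant types, these conditions are necessary and sufficient. It follows that the earlier upper bound is false, and that for an explicit source and rate triple no such set gives the exact cost in all games. When all rates are positive and each decoder's total rate exceeds the source entropy, the symmetry condition gives the exact long-run cost under approximate equilibria, in the limit of vanishing tolerance.

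## I. Introduction

We consider an encoder that describes a memoryless source to two decoders over the Gray-Wyner network [2]. The cost of each decoder depends on the actions of both. Bou Rouphael and Le Treust [1] state upper and lower bounds on the encoder's long-run cost, both of the form

$$\inf_{Q\in\mathbb Q}\ \max_{\text{Bayes-Nash equilibria of }Q}\ \mathbb E\big[c_e(U,V_1,V_2)\big].\tag{1}$$

The set $\mathbb Q$ consists of laws of the source $U$, a public signal $W_0$ and private signals $W_1,W_2$. Apart from alphabet sizes, it does not depend on the game. The two bounds differ by the Markov chain $W_1-(U,W_0)-W_2$, imposed in the upper bound only. We ask which laws may be put in $\mathbb Q$ if (1) is to be an upper bound in every game.

Persuasion with commitment is due to Kamenica and Gentzkow [3]. For one decoder, Le Treust and Tomala [4] show that limited communication amounts to a mutual information constraint on the one-shot problem. Successive refinement and cascade networks are treated in [5], [6]. One-shot design against the worst equilibrium is studied in [7], [8]. Gossner [9] and Lehrer, Rosenberg and Shmaya [10] compare two given information structures through their equilibria in all games. Their results are the closest in spirit to our converse, but involve neither blocks nor rates. Pahl [11] studies information spillover between zero-sum games played against different opponents.

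With two decoders, block coding meets an additional obstacle. At any stage, the signals of the other stages serve as a correlation device in the sense of Aumann [12], and may create new equilibria. The passage from messages to single letters in [1, Lemma 11] overlooks this. In this paper, we determine when the obstacle can be avoided, and at which rates. The encoder must draw a single correlated pair for the whole block and reuse it at every stage through commonly known relabelings. What relabelings cannot change must then be independent of the source.

Our code uses soft covering and the likelihood encoder [13], [14] on a codebook of the Zhang-Berger type [15]. The use of a short secret to protect every letter of a block appears in Schieler and Cuff [16]. Our converse elicits beliefs by iterated scoring rules, as in [17], [18], and adds free actions whose values the worst equilibrium selects.

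### A. Notations

All alphabets are finite and logarithms are in base 2. The source $U^n$ is i.i.d. with a fixed law $\mathcal P_U$ of full support on $\mathcal U$. The decoders are $\mathcal D_1,\mathcal D_2$. For $R=(R_0,R_1,R_2)\in\mathbb R_+^3$, the triple $R+\eta$ has $\eta$ added to each coordinate. The stage $T$ is uniform on $\{1,\dots,n\}$ and independent of the source and the messages. The binary entropy function is $h_b$.

## II. System Model

**Definition 1.** A *game* consists of action sets $\mathcal V_1,\mathcal V_2$ and real costs $c_e,c_1,c_2$ on $\mathcal U\times\mathcal V_1\times\mathcal V_2$. A *structure* is a law $Q$ of $(U,X,Y)$ with marginal $\mathcal P_U$, where $X$ and $Y$ are the types of $\mathcal D_1$ and $\mathcal D_2$. Types of probability zero are deleted.

The *regret* of a pair of behavior strategies is the sum, over both decoders, of the largest decrease in expected cost obtainable by a unilateral deviation. Let $\gamma^\varepsilon(Q)$ be the maximum of $\mathbb E[c_e]$ over pairs with regret at most $\varepsilon$, and let $\gamma(Q)=\gamma^0(Q)$.

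Thus $\gamma(Q)$ is the worst Bayes-Nash equilibrium cost. By compactness, $\gamma^\varepsilon(Q)\to\gamma(Q)$ as $\varepsilon\to0$. The auxiliary variables of [1] correspond to $X=(W_0,W_1)$ and $Y=(W_0,W_2)$.

**Definition 2.** An encoder $\sigma$ of length $n$ and rates $R$ maps $U^n$ stochastically to $(M_0,M_1,M_2)$, where $M_i$ takes at most $2^{\lfloor nR_i\rfloor}$ values. Decoder $\mathcal D_i$ observes $(M_0,M_i)$ and chooses $V_i^n$. All costs are averaged over the $n$ stages. We denote by $Q^\sigma$ the structure

$$\big(U_T,\ (T,M_0,M_1),\ (T,M_0,M_2)\big).$$

The costs depend only on the stage marginals of the two strategies, and these marginals can be chosen freely. The block game therefore has the same costs and regrets as $Q^\sigma$. The encoder's optimal cost in [1] is $\Gamma_e^n(R)=\inf_\sigma\gamma(Q^\sigma)$. We set

$$\bar\Gamma_e(R)=\sup_{\eta>0}\ \limsup_{n\to\infty}\Gamma_e^n(R+\eta)\ \le\ \limsup_{n\to\infty}\Gamma_e^n(R).$$

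**Definition 3.** A structure $Q$ is *valid at $R$* if $\bar\Gamma_e(R)\le\gamma(Q)$ in every game.

If (1) bounds the long-run cost from above in every game, with or without rate slack, then every member of $\mathbb Q$ is valid.

## III. Main Result

**Definition 4.** Two types of a decoder are *twins* if they have the same belief about the other decoder's type. Let $\bar X,\bar Y$ be the twin classes of $X,Y$, so that

$$Q(x,y)=Q(\bar x,\bar y)\,Q(x|\bar x)\,Q(y|\bar y).\tag{2}$$

Consider the bipartite graph on the twin classes whose edges are the pairs of positive weight $Q(\bar x,\bar y)$. Normalize the weights of each connected component to sum to one. Isomorphisms of components preserve sides and weights, and ignore $U$.

- The *shape* $L$ is the isomorphism class of the component containing $(\bar X,\bar Y)$.
- The *orbit* $O$ is the isomorphism class of this component with the edge $(\bar X,\bar Y)$ marked.

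Both decoders know the component $\kappa$. We write $Q_\kappa$ for $Q$ conditioned on it.

**Definition 5.** For each value $o$ of $O$, let

$$\begin{aligned}
I_0(o)&=I(U;\bar X,\bar Y|O=o), & I_1(o)&=I(U;X,\bar Y|O=o),\\
I_{12}(o)&=I(U;X,Y|O=o), & I_2(o)&=I(U;\bar X,Y|O=o).
\end{aligned}$$

The set $\mathbb Q^\circ(R)$ consists of the structures such that, for all orbits $o,o'$ with the same shape,

$$U\text{ is independent of }O,\tag{3}$$

$$R_0+R_1\ge I_1(o),\qquad R_0+R_2\ge I_2(o),\qquad R_0+R_1+R_2\ge I_{12}(o),\tag{4}$$

$$2R_0+R_1+R_2\ge I_{12}(o)+I_0(o').\tag{5}$$

We set $\Gamma_e^\circ(R)=\inf_{Q\in\mathbb Q^\circ(R)}\gamma(Q)$.

A structure is *non-redundant* if distinct types of a decoder have distinct hierarchies of beliefs about $U$ [19]. Distinct posteriors on $U$ are enough for this.

**Theorem 1.** *Let $R\in\mathbb R_+^3$.*

1. *Every $Q\in\mathbb Q^\circ(R)$ is valid at $R$. That is, $\bar\Gamma_e(R)\le\Gamma_e^\circ(R)$ in every game.*
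2. *If $Q$ is valid at $R$, there is $Q'\in\mathbb Q^\circ(R)$ such that $\gamma(Q')\le\gamma(Q)$ in every game.*
3. *If $Q$ is non-redundant and valid at $R$, then $Q\in\mathbb Q^\circ(R)$.*

*Parts 2 and 3 need validity only in the games where $c_e$ depends on $v_1$ alone.*

Hence $\Gamma_e^\circ$ is the smallest upper bound on $\bar\Gamma_e$ of the form (1) with a game-independent set $\mathbb Q$.

**Remark 1.** If $W_1-W_0-W_2$, then $\bar X=\bar Y=W_0$ and $O$ is constant, so (3) holds. This Markov chain does not condition on $U$, and the chain imposed in [1] is not needed.

**Example 1.** Let $U\sim\mathrm{Bernoulli}(q)$ with $0<q<1$. Let $X,Y$ be its outputs through independent binary symmetric channels with crossover probability $0<p<1/2$. This structure is non-redundant and has no twins.

If $q\ne1/2$, the marginals of $X$ and $Y$ are not uniform, so the graph has no nontrivial automorphism. Then $O=(X,Y)$, and the structure is valid at no rates.

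If $q=1/2$, flipping both signals is an automorphism. Then $O=X\oplus Y$ is independent of $U$, and the structure is valid if and only if

$$R_0+\min(R_1,R_2)\ \ge\ 1-h_b\Big(\frac{p^2}{p^2+(1-p)^2}\Big).$$

For $p=1/4$ this threshold is about $0.531$, whereas [1] requires $1-h_b(p)\approx0.189$.

**Corollary 1.** *Fix alphabets with $|\mathcal U|,|\mathcal W_1|,|\mathcal W_2|\ge2$. For Lebesgue-almost every choice of kernels $Q_{W_0|U}Q_{W_1|W_0U}Q_{W_2|W_0U}$, the resulting structure is valid at no rate triple. The upper bound of [1, Theorem 1] fails in some game where $c_e$ depends only on $v_1$.*

Such a cost is separable, so the limit formula stated after [1, Lemma 1] fails as well. No other constraint set repairs it.

**Corollary 2.** *Let $U=(U_1,U_2)$ consist of two uniform bits that differ with probability $1/4$, and let $R=(0,1,1)$. There is no set $\mathbb Q$ of structures for which (1) equals $\limsup_n\Gamma_e^n(R)$ in every game. The same holds for $\bar\Gamma_e(R)$.*

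At high rates and under approximate equilibria, condition (3) accounts for the whole effect of block coding. Let $\Gamma_e^{n,\varepsilon}(R)=\inf_\sigma\gamma^\varepsilon(Q^\sigma)$.

**Theorem 2.** *Suppose $R_0,R_1,R_2>0$ and $R_0+\min(R_1,R_2)>H(U)$. In every game,*

$$\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\Gamma_e^{n,\varepsilon}(R)=\lim_{\varepsilon\downarrow0}\ \inf_{Q\text{ satisfying (3)}}\gamma^\varepsilon(Q),$$

*and the same holds with $\liminf_n$.*

We do not bound the alphabets in these infima, and we do not determine the long-run cost of a given game at general rates. The corollaries are proved in App. B and Theorem 2 in App. C.

## IV. Achievability Proof of Theorem 1

Fix $Q\in\mathbb Q^\circ(R)$ and $\eta>0$. We first represent $Q$ by one hidden edge and a random relabeling. We then encode a sequence of relabelings while keeping the edge fixed. Finally, we map the equilibria of the code to approximate equilibria of $Q$.

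### A. Symmetric Representation

For each shape $\ell$, fix a weighted graph $\rho_\ell$ of that shape. For an edge $(a,b)$ of $\rho_\ell$, define a law $P^{ab}$ of $(U,J,X,Y)$ as follows.

- Draw a component $\kappa$ from $Q(\cdot|L=\ell)$.
- Draw a uniform isomorphism $J:\rho_\ell\to\kappa$. The variable $J$ records its target.
- Draw $X\sim Q_{X|\bar X}(\cdot|J(a))$ and $Y\sim Q_{Y|\bar Y}(\cdot|J(b))$ independently.
- Draw $U\sim Q_{U|XY}(\cdot|X,Y)$.

**Lemma 1.** *Let $o$ be the orbit of $(a,b)$. Under $P^{ab}$, the triple $(U,X,Y)$ has law $Q(\cdot|O=o)$, and $U\sim\mathcal P_U$. Moreover,*

$$I(U;J)=I_0(o),\quad I(U;J,X)=I_1(o),\quad I(U;J,Y)=I_2(o),\quad I(U;J,X,Y)=I_{12}(o).$$

*Proof.* The orbit $o$ has the same probability in every component of shape $\ell$, and its edges have equal weights. Given $O=o$, the component therefore has law $Q(\cdot|L=\ell)$, and $(\bar X,\bar Y)$ is uniform among its edges of orbit $o$. This is the law of $(J(a),J(b))$. The first claims follow from (2) and (3). The identities hold because $J$ determines $(\bar X,\bar Y)$ and $J-(\bar X,\bar Y)-(U,X,Y)$. ∎

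### B. Codebook Generation

For each shape $\ell$, let $r=\max\{R_0,\max_oI_0(o)\}$, where $o$ ranges over the orbits of shape $\ell$. Since $I_0\le I_1,I_2$, condition (4) gives $r\le R_0+R_i$ for $i=1,2$. Put

$$r_0=r+\eta,\qquad r_i=R_0+R_i-r+\eta\quad(i=1,2).$$

By (4) and (5), for every such $o$,

$$r_0>I_0(o),\qquad r_0+r_i>I_i(o),\qquad r_0+r_1+r_2>I_{12}(o).\tag{6}$$

Let the index $k_i$ take $2^{\lceil nr_i\rceil}$ values. Generate words $j^n(k_0)$ with independent letters distributed as $J$. Given these, generate independently, for all vertices $a,b$ and all indices,

$$x_t(a,k_0,k_1)\sim Q_{X|\bar X}\big(\cdot\,|\,j_t(k_0)(a)\big),\qquad y_t(b,k_0,k_2)\sim Q_{Y|\bar Y}\big(\cdot\,|\,j_t(k_0)(b)\big).$$

Define an *ideal law* as follows. Draw $L$ as in $Q$, then $(A,B)\sim\rho_L$ and independent uniform indices $K_0,K_1,K_2$. Let $X^n,Y^n$ be the selected words, and draw $U^n$ from them through the memoryless channel $Q_{U|XY}$.

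The encoder $\sigma_n$ draws $(L,A,B,K_0,K_1,K_2)$ from the ideal conditional law given the observed $U^n$, and arbitrarily where this law is undefined. It conveys $(L,K_0,A,K_1)$ to $\mathcal D_1$ and $(L,K_0,B,K_2)$ to $\mathcal D_2$.

Up to a bounded number of bits, $n(R_0+\eta)$ bits of $K_0$ go on the public link, and the remaining $n(r-R_0)$ go on both private links. Private link $i$ then carries $n(R_i+\eta)+O(1)$ bits. So $\sigma_n$ has rates $R+2\eta$ for large $n$.

### C. Analysis of the Induced Distribution

Let $Z=(L,T,K_0)$, which both decoders know, and let $\kappa(Z)$ be the target of $j_T(K_0)$.

**Lemma 2.** *There are codebooks for which the following total variation distances tend to zero:*

1. *the distance between the actual and ideal joint laws;*
2. *under the ideal law, the average distance between $Q_{\kappa(Z)}$ and the law of $(U_T,X_T,Y_T)$ given $Z$;*
3. *under the ideal law, the distance between the law of $\kappa(Z)$ and the law of the component in $Q$.*

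The proof is in App. A.

### D. Analysis of Bayes-Nash Equilibria

**Lemma 3.** *In every game, for all $\varepsilon\ge0$ and $\delta>0$,*

$$\limsup_n\gamma^\varepsilon(Q^{\sigma_n})\le\gamma^\delta(Q)+2\|c_e\|_\infty\,\varepsilon/\delta.$$

*Proof.* Take strategies with regret at most $\varepsilon$ and encoder's cost $c$. Changing the joint law of the state and the types by $d$ in total variation changes costs and regrets by $O(d)$, uniformly in the strategies. Under the ideal law, the regret is therefore at most $\varepsilon+o(1)$ and the cost is $c+o(1)$.

Work under the ideal law. Given $Z$, the letter $X_T$ determines $A$, and $Y_T$ determines $B$. Hence, given $(Z,X_T,Y_T)$, the variables $U_T$, $(A,K_1)$ and $(B,K_2)$ are independent. The conditional law of the second depends only on $(Z,X_T)$, and that of the third only on $(Z,Y_T)$.

Given $Z=z$, the actions are thus generated by one-shot strategies $\alpha_z(v_1|x)$ and $\beta_z(v_2|y)$, which we extend arbitrarily to unused types. Each decoder can deviate to any strategy depending on $Z$ and its letter. By Lemma 2, the pair $(\alpha_Z,\beta_Z)$ has, in $Q_{\kappa(Z)}$, expected regret at most $\varepsilon+o(1)$ and expected cost $c+o(1)$.

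For each component $\kappa$, draw $Z_\kappa$ from the law of $Z$ given $\kappa(Z)=\kappa$, and play $(\alpha_{Z_\kappa},\beta_{Z_\kappa})$ on $\kappa$. Costs and regrets in $Q$ are averages over components. This random strategy pair of $Q$ therefore has expected regret at most $\varepsilon+o(1)$ and expected cost $c+o(1)$.

By Markov's inequality, its regret exceeds $\delta$ with probability at most $\varepsilon/\delta+o(1)$. Otherwise its cost is at most $\gamma^\delta(Q)$. ∎

Taking $\varepsilon=0$ and then $\delta\to0$ proves part 1 of Theorem 1.

## V. Converse Proof of Theorem 1

Fix $Q$ valid at $R$. We construct games that test the decoders' higher-order beliefs, and one sequence of encoders that passes all the tests. From a limit of this sequence we extract a finite structure $Q'$. We then verify (3)–(5) for $Q'$.

### A. Test Games

Give each decoder $\mathcal D_i$ countably many *symbols* $f_{i,1},f_{i,2},\dots$. Define countable sets $\mathcal H_1,\mathcal H_2$ of formal *terms* inductively.

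- The constant $1$ is in $\mathcal H_i$, and so is any product of two terms of $\mathcal H_i$.
- If $S\subseteq\mathcal U$ and $g$ is a term or a symbol of the other decoder, then $E_i^Sg\in\mathcal H_i$.

A symbol is not itself a term. A term is *state-free* if it uses only $S=\mathcal U$.

Consider a probability space carrying $U$ and two $\sigma$-fields $\mathcal F_1,\mathcal F_2$. In a structure, these are generated by the types. An *assignment* gives each $f_{i,j}$ an $\mathcal F_i$-measurable value in $[0,1]$. Terms are then evaluated by

$$E_i^Sg=\mathbb E\big[\mathbf 1\{U\in S\}\,g\ \big|\ \mathcal F_i\big].$$

The *profile* $\pi_i\in[0,1]^{\mathcal H_i}$ lists the values of the terms of $\mathcal H_i$. Its restriction to state-free terms is $\theta_i$. The cube carries the product topology.

The conditional moments of $(U,\pi_{3-i})$ given $\mathcal F_i$ are coordinates of $\pi_i$. So $\pi_i$ determines this conditional law, which we call its *belief*. The map from profiles to beliefs is weakly continuous, and is the same for all spaces and assignments. Likewise, $\theta_i$ determines a belief about $\theta_{3-i}$.

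For a continuous function $\varphi$ on $[0,1]^{\mathcal H_1}$ and a structure $P$, let $\Phi_\varphi(P)$ be the maximum of $\mathbb E[\varphi(\pi_1)]$ over assignments in $P$.

**Lemma 4.** *For every such $\varphi$ and every $\varepsilon>0$, there is a game, with $c_e$ depending only on $v_1$, such that $|\gamma(P)-\Phi_\varphi(P)|\le\varepsilon$ for all structures $P$.*

*Proof.* Choose finitely many coordinates and $\delta>0$ such that $\varphi$ varies by at most $\varepsilon$ between points that are $\delta$-close in these coordinates. Consider the finitely many subexpressions of the corresponding terms.

An action of $\mathcal D_i$ consists of a bit $\hat f$ for each of its symbols among them, and a report $\hat h\in\{0,1/N,\dots,1\}$ for each subexpression $h=E_i^Sg$. Extend the hat to products multiplicatively, with $\hat1=1$. Set

$$c_i=\sum_{h=E_i^Sg}\big(\hat h-\mathbf 1\{u\in S\}\,\hat g\big)^2.$$

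Let $c_e$ be $\varphi$ evaluated at the hatted values of the chosen coordinates, with the other coordinates set to zero.

In $c_i$, each $\hat g$ is chosen by the other decoder. A strategy pair is therefore an equilibrium exactly when every report played is a grid point nearest to $\mathbb E[\mathbf 1\{U\in S\}\hat g|\mathcal F_i]$. The bits are unconstrained.

An equilibrium defines the assignment $f_{i,j}=\mathbb P(\hat f_{i,j}=1|\mathcal F_i)$. Conversely, every assignment of these symbols arises in this way: draw the bits with the given probabilities and choose the reports by induction on the terms.

The same induction gives $|\hat h-h|\le b_h/N$ almost surely, with $b_h$ depending only on the term. It remains to take $N$ large. ∎

Fix a dense sequence $\varphi_1,\varphi_2,\dots$ of continuous functions on $[0,1]^{\mathcal H_1}$.

**Lemma 5.** *For each $m$, there is an encoder $\sigma_m$ of length $n_m\ge m$ and rates $R+1/m$ such that $\Phi_{\varphi_j}(Q^{\sigma_m})\le\Phi_{\varphi_j}(Q)+4/m$ for all $j\le m$.*

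*Proof.* Let $\gamma_j$ refer to the game of Lemma 4 for $\varphi_j$ and $\varepsilon=1/m$. Put $d_j(\sigma)=\gamma_j(Q^\sigma)-\gamma_j(Q)$. These numbers are bounded independently of the length.

For a probability vector $\lambda$, play the $m$ games side by side. Add the decoders' costs, and weight the encoder's costs by $\lambda$. A pair is an equilibrium exactly when its marginal in each game is one, so the worst equilibrium cost is $\sum_j\lambda_j\gamma_j$.

Apply validity to each $\lambda$ in a sufficiently fine finite net. For every large $n$ we obtain a list of encoders of rates $R+1/(2m)$, whose size does not depend on $n$. For every probability vector $\lambda$, some encoder in the list has $\sum_j\lambda_jd_j\le2/m$.

By the minimax theorem, some lottery over the list has $\mathbb E[d_j]\le2/m$ for all $j\le m$. Announce its outcome on the public link. This takes a bounded number of bits, and each $\gamma_j$ becomes the average over the lottery. Lemma 4 gives the claim. ∎

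### B. The Limit Structure

For $\sigma_m$, consider the finite probability space of $(T,U^n,M_0,M_1,M_2)$, where $n=n_m$. Let $\mathcal F_i^m$ be generated by $(T,M_0,M_i)$, and $\mathcal G_i^m$ by $(M_0,M_i)$.

All limits in $m$ are taken along a fixed nonprincipal ultrafilter. We pass to the ultraproduct of these spaces with its Loeb measure, and use the following standard facts [20], [21].

- Every uniformly bounded sequence of random variables $g_m$ has a limit $g$. Limits commute with continuous functions, and $\mathbb E[g]=\lim\mathbb E[g_m]$.
- Every sequence of fields $\mathcal F^m$ has a limit $\sigma$-field $\mathcal F$, and $\mathbb E[g|\mathcal F]$ is the limit of $\mathbb E[g_m|\mathcal F^m]$.
- Every $\mathcal F$-measurable variable with values in $[0,1]$, or in a finite set, is almost surely the limit of $\mathcal F^m$-measurable variables with values in the same set. We call these its *lifts*.

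This gives $\sigma$-fields $\mathcal G_i\subseteq\mathcal F_i$ and a state $U\sim\mathcal P_U$, the limit of $U_T$. Fix an assignment in the limit space.

**Lemma 6.** *The triple $(U,\pi_1,\pi_2)$ has the same law as it has in $Q$ under some random assignment $F$ independent of $(U,X,Y)$.*

*Proof.* Lifting the assignment lifts every term. By Lemma 5 and density, $\mathbb E[\varphi(\pi_1)]\le\Phi_\varphi(Q)$ for every continuous $\varphi$.

The assignments in $Q$ form a compact set, on which the law of $\pi_1$ is continuous. The mixtures of these laws thus form a compact convex set. By the separation theorem, this set contains the law of $\pi_1$ in the limit space. Finally, beliefs determine the joint law from the law of $\pi_1$. ∎

Let $C$ be the set of profiles reached from $\pi_1$ by repeatedly passing to a profile in the support of the current belief. Profiles of different decoders count as distinct. Define $D$ in the same way from $\theta_1$.

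In the representation of Lemma 6, both $C$ and $D$ are images, under $F$, of the component $\kappa$ containing $(X,Y)$. This yields three properties, which hold for $D$ as well, with $U$ omitted.

**(C1)** We have $|C|\le|\mathcal X|+|\mathcal Y|$, and starting from $\pi_2$ gives the same set. It is the support of the sum of the first $|\mathcal X|+|\mathcal Y|$ iterates of the belief kernel. In particular, it is a Borel function of either profile.

**(C2)** A joint law with connected support is determined by its two conditional laws. So the image of $Q_\kappa$ depends on $(F,\kappa)$ only through $C$, and it is the conditional law of $(U,\pi_1,\pi_2)$ given $C$. It gives positive probability to each element of $C$. Any almost sure property of $\pi_i$ therefore holds at all profiles of $\mathcal D_i$ in almost every $C$.

**(C3)** Suppose another pair of profiles, full or state-free, is almost surely of the form $(\psi_1(\pi_1),\psi_2(\pi_2))$. Its beliefs are the images of the beliefs of $\pi_1,\pi_2$. By (C2), its reachable set is almost surely the image of $C$.

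Enumerate the terms, and rank each decoder's profiles in $C$ lexicographically. Let the *table* $\Upsilon$ be the conditional law in (C2), written in terms of ranks. It takes finitely many values, since it is the image of some $Q_\kappa$ under one of finitely many maps. Put

$$X'=(\Upsilon,\operatorname{rank}\pi_1),\qquad Y'=(\Upsilon,\operatorname{rank}\pi_2),$$

and let $Q'$ be the law of $(U,X',Y')$. Its components are the tables.

**Lemma 7.** *In every game, $\gamma(Q')\le\gamma(Q)$. If $Q$ is non-redundant, the terms can be enumerated so that $Q'$ is $Q$ with its types renamed.*

*Proof.* For almost every value of $F$, a type $x$ of $Q$ determines a type $x'$ of $Q'$ with the same belief about $(U,Y')$. The same holds for $\mathcal D_2$. So an equilibrium of $Q'$ pulls back to an equilibrium of $Q$, whose cost is at most $\gamma(Q)$. Averaging over $F$ proves the inequality.

The terms without symbols determine the hierarchy of beliefs. If $Q$ is non-redundant, finitely many of them separate the types of each decoder. List these first. Then distinct types have distinct profiles, and ranks do not depend on $F$. Distinct components have distinct tables, because a table determines the values of the terms without symbols. ∎

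### C. Choice of the Assignment

Call an assignment *static* if each $f_{i,j}$ is $\mathcal G_i$-measurable. Since $T$ is independent of the messages, $\theta_i$ is then $\mathcal G_i$-measurable too.

**Lemma 8.** *Some static assignment maximizes $\mathbb E|D|$ over all assignments in the limit space.*

*Proof.* Let $\Theta$ be the compact set of values that $\theta_1$ can take in $Q$. By Lemma 6, $\theta_1\in\Theta$ almost surely under any assignment.

The size of a support is lower semicontinuous under weak convergence. By (C1), $|D|$ is therefore a lower semicontinuous function of $\theta_1\in\Theta$. It is thus an increasing limit of continuous functions $\varphi$, each of which we extend continuously to the cube.

Take any assignment, lift it, and fix one such $\varphi$. For each $m$, choose $t_m$ maximizing $\mathbb E[\varphi(\theta_1)|T=t]$, and replace $T$ by $t_m$ in the lifted assignment. Since $T$ is independent of the messages, the new state-free profile has the law of the old one given $T=t_m$.

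The limit is a static assignment whose value of $\mathbb E|D|$ is at least the original $\mathbb E[\varphi(\theta_1)]$. By monotone convergence, the supremum over static assignments equals the supremum over all assignments.

Now merge a maximizing sequence of static assignments into one, by reindexing the symbols. By (C3), its set $D$ maps onto each of theirs. It attains the supremum. ∎

From now on, $Q'$ is built from this assignment.

**Lemma 9.** *Almost surely, two profiles of a decoder in $C$ give twins in $Q'$ if and only if they have the same state-free restriction.*

*Proof.* We treat $\mathcal D_1$. Twins are the profiles in $C$ with the same belief about $\pi_2$.

Represent $C$ as the image of a component $\kappa$ of $Q$, and work under $Q_\kappa$. Then $\pi_1-\pi_2-Y$. For any term or symbol $g$ of $\mathcal D_2$, the value $E_1^{\mathcal U}g$ is a coordinate of $\pi_1$, so

$$E_1^{\mathcal U}g=\mathbb E[g(Y)|\pi_1]=\mathbb E\big[\,\mathbb E[g(Y)|\pi_2]\ \big|\ \pi_1\big].$$

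Twins agree on these terms and on their products. Hence they have the same $\theta_1$.

For the converse, enlarge the assignment by giving each $\mathcal D_i$ new symbols for the indicators of the possible ranks of $\pi_i$. Let $\theta_i^+$ and $D^+$ be the resulting state-free objects. By induction on terms, $\theta_i^+$ is a function of $\pi_i$. Also, $\theta_i$ is a projection of $\theta_i^+$.

By (C3), we have surjections $C\to D^+\to D$. Lemma 8 gives $\mathbb E|D^+|\le\mathbb E|D|$, so the second map is almost surely a bijection. Two profiles in $C$ with the same $\theta_1$ therefore have the same $\theta_1^+$. The latter includes the belief about the rank of $\pi_2$, so they are twins. ∎

Let $\rho$ be the table of $D$, and let $A,B$ be the ranks of $\theta_1,\theta_2$ in $D$. Put $\Xi=(\rho,A,B)$, which takes finitely many values. The pair $(\rho,A)$ is $\mathcal G_1$-measurable, the pair $(\rho,B)$ is $\mathcal G_2$-measurable, and

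$$\mathbb P(B=b|\mathcal G_1)=\rho(b|A),\qquad\mathbb P(A=a|\mathcal G_2)=\rho(a|B).\tag{7}$$

Given $\rho$, the law of $(A,B)$ is $\rho$.

By Lemma 9, restriction of profiles induces an isomorphism $J$ from $\rho$ to the graph of twin classes of $\Upsilon$. It takes finitely many values and is a function of $C$. It is thus measurable for both $\mathcal F_1$ and $\mathcal F_2$. In $Q'$,

$$(\bar X',\bar Y')=(J(A),J(B)),\qquad O\text{ is the isomorphism class of }\Xi.\tag{8}$$

### D. Independence and Rate Constraints

Lift $\Xi$ to a function $\Xi_m$ of the messages, with values in the support of $\Xi$. Let $O_m$ be its isomorphism class. The source is memoryless and $\Xi_m$ does not depend on $T$, so

$$I(U_T;\Xi_m)\le\frac1n\sum_{t=1}^nI(U_t;\Xi_m)\le\frac{H(\Xi_m)}n\longrightarrow0.$$

Hence $U$ is independent of $\Xi$, and $Q'$ satisfies (3).

Below, conditioning on $o$ means conditioning on $O_m=o$. For each $o$, the limit of $\frac1nH(U^n|o)$ is at most $\lim H(U_T|o)=H(U)$. The average of these limits over $o$ is $H(U)$, since $H(O_m)$ is bounded. So each of them equals $H(U)$.

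Let $Z$ be a finite-valued variable with lifts $Z_T$, where $Z^n$ is a function of the messages. We have

$$H(Z^n,\Xi_m|o)\ \ge\ I(U^n;Z^n,\Xi_m|o)\ \ge\ H(U^n|o)-nH(U_T|Z_T,\Xi_m,o).$$

It follows that

$$\lim\tfrac1nH(Z^n|o)\ \ge\ I(U;Z,\Xi|O=o).\tag{9}$$

Lift $(X',J)$ to $(X'_T,J_T)$, with $X'^n,J^n$ functions of $(M_0,M_1)$. Lift $(Y',J)$ to $(Y'_T,\tilde J_T)$, with $Y'^n,\tilde J^n$ functions of $(M_0,M_2)$. Apply (9) to $Z=(X',J)$, to $Z=(Y',J)$ and to $Z=(X',Y')$. By (8) and the sizes of the message sets, this gives the three inequalities (4).

For (5), note that $\mathbb P(J_T\ne\tilde J_T)\to0$. By Fano's inequality, $\frac1nH(J^n|\tilde J^n)$ and $\frac1nH(\tilde J^n|J^n)$ tend to zero, also conditionally on any value of $\Xi_m$ or $O_m$.

**Lemma 10.** *The limit of $\frac1nH(J^n|o)$ depends only on the shape of $o$.*

*Proof.* For $\xi=(\rho_0,a,b)$ in the support of $\Xi$, let $e(\xi)=\lim\frac1nH(J^n|\Xi_m=\xi)$.

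Consider the density of the law of $(M_0,M_1)$ given $\Xi_m=\xi$, relative to its unconditional law. By (7), its limit is

$$\frac{\mathbb P(\Xi=\xi|\mathcal G_1)}{\mathbb P(\Xi=\xi)}=\frac{\mathbf 1\{\rho=\rho_0,A=a\}}{\mathbb P(\rho=\rho_0,A=a)},$$

which does not depend on $b$. For two edges of $\rho_0$ sharing $a$, the total variation distance between the conditional laws of $J^n$ thus tends to zero. Since $J$ has a fixed finite alphabet, the two edges have the same value of $e$.

Using $\tilde J^n$, the same holds for edges sharing $b$. As $\rho_0$ is connected, $e(\xi)$ depends only on $\rho_0$.

The limit in the statement is therefore $\mathbb E[e(\rho)|O=o]$. The orbit $o$ has the same probability in all tables of its shape. So the law of $\rho$ given $O=o$ depends only on that shape. ∎

Now let $o,o'$ have the same shape. Then

$$\begin{aligned}
H(M_0,M_1|o)+H(M_0,M_2|o)&=H(M_0,M_1,M_2|o)+I(M_0,M_1;M_0,M_2|o)\\
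&\ge H(X'^n,Y'^n|o)+H(J^n|o)-H(J^n|\tilde J^n,o).
\end{aligned}$$

Divide by $n$ and take the limit. The left side is at most $2R_0+R_1+R_2$. On the right, the first term is at least $I_{12}(o)$ by (9), and the last vanishes. By Lemma 10, the middle term may be evaluated at $o'$, where (8) and (9) bound it below by $I_0(o')$.

This proves (5), so $Q'\in\mathbb Q^\circ(R)$. Lemma 7 now gives parts 2 and 3 of Theorem 1. Validity was used only in Lemma 5, where $c_e$ depends on $v_1$ alone. ∎

## Appendix A: Proof of Lemma 2

It suffices to show that each distance tends to zero in expectation over the codebook.

Given $Z$, the ideal law of $(U_T,X_T,Y_T)$ is $Q_{\kappa(Z)}$ with the kernels $Q(x|\bar x)$ and $Q(y|\bar y)$ in (2) replaced by empirical frequencies over $k_1$ and $k_2$. Since $r_1,r_2>0$, item 2 follows from the law of large numbers. So does item 3.

The distance in item 1 equals the distance between $\mathcal P_U^{\otimes n}$ and the ideal law of $U^n$. We bound it conditionally on $(L,A,B)=(\ell,a,b)$, by the soft covering argument of [13].

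For $k=(k_0,k_1,k_2)$ with words $j^n,x^n,y^n$, let

$$\Lambda_k(u^n)=\prod_{t=1}^n\frac{Q(u_t|x_t,y_t)}{\mathcal P_U(u_t)}$$

if $(u^n,j^n,x^n,y^n)$ is strongly typical for $P^{ab}$, and let $\Lambda_k(u^n)=0$ otherwise. Without this truncation, the average of $\Lambda_k$ over $k$ would be the density of the ideal law, and would have mean one by Lemma 1. The expected mass removed by the truncation tends to zero.

The variables $\Lambda_k$ and $\Lambda_{k'}$ are independent unless $k_0=k_0'$. In that case they share the words of one of $W=J$, $(J,X)$, $(J,Y)$ or $(J,X,Y)$. Averaging over the unshared words of $k'$ and using typicality gives

$$\mathbb E[\Lambda_k\Lambda_{k'}]\le2^{n(I(U;W)+\delta)},$$

where $\delta$ tends to zero with the typicality parameter. By Lemma 1, the variance of the average of the $\Lambda_k$ is at most

$$2^{n\delta}\Big(2^{n(I_0(o)-r_0)}+\sum_{i=1,2}2^{n(I_i(o)-r_0-r_i)}+2^{n(I_{12}(o)-r_0-r_1-r_2)}\Big).$$

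By (6), this tends to zero for small $\delta$. The expected $L_1$ distance is at most the square root of this bound plus twice the expected removed mass. ∎

## Appendix B: Proof of Corollaries 1 and 2

*Proof of Corollary 1.* Almost every choice of kernels has full support and the following properties:

- distinct types of a decoder have distinct posteriors on $U$;
- there are no twins;
- the numbers $Q(w_1,w_2|w_0)$ are pairwise distinct.

Indeed, each exception satisfies a rational equation in the kernels that does not hold identically.

Such a structure is non-redundant. The weight of the marked edge identifies $(X,Y)$, so $O$ determines $(X,Y)$, which is not independent of $U$. By part 3 of Theorem 1, at every $R$ there is a game with $c_e=c_e(v_1)$ and $\bar\Gamma_e(R)>\gamma(Q)$.

For $R_0\ge H(U)$, the structure satisfies the rate constraints of [1]. Duplicating actions changes no equilibrium cost and makes the alphabets of [1] large enough to contain it. The upper bound of [1] is then at most $\gamma(Q)$, and fails. ∎

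*Proof of Corollary 2.* If such a set existed, all its members would be valid. By Theorem 1, the long-run cost would be at least $\Gamma_e^\circ(R)$ in every game.

Take $c_i=\mathbf 1\{v_i\ne u_i\}$ and $c_e=c_1+c_2$. Sending $U_i^n$ to $\mathcal D_i$ gives cost zero for every $n$. We show that $\Gamma_e^\circ(R)>0$.

Otherwise, by Fano's inequality, there is a sequence in $\mathbb Q^\circ(R)$ with $H(U_1|X)\to0$ and $H(U_2|Y)\to0$. Let $W=(\bar X,\bar Y)$. Since $O$ is a function of $W$, conditions (3) and (4) give $I(U;X,W)\le1$. Hence

$$1+I(U_2;W|U_1)=I(U;U_1,W)\le1+H(U_1|X),$$

so $I(U_2;W|U_1)\to0$. Symmetrically, $I(U_1;W|U_2)\to0$. By (2), $I(X;Y|W)=0$, so $I(U_1;U_2|W)\to0$ as well.

The sum of these three quantities is the expectation of $d(Q_{U|W})$, where

$$d(p)=D_{\rm KL}(p\,\|\,p_{U_1}\mathcal P_{U_2|U_1})+D_{\rm KL}(p\,\|\,p_{U_2}\mathcal P_{U_1|U_2})+D_{\rm KL}(p\,\|\,p_{U_1}p_{U_2}).$$

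This function is continuous on the simplex. Its first two terms vanish together only at $p=\mathcal P_U$, where the third is positive. So $\min d>0$, a contradiction. ∎

## Appendix C: Proof of Theorem 2

Let $g(\varepsilon)$ be the infimum of $\gamma^\varepsilon(Q)$ over the structures satisfying (3). It is monotone in $\varepsilon$.

The four informations in Definition 5 are at most $H(U)$. For small $\eta$, every structure satisfying (3) thus belongs to $\mathbb Q^\circ(R-2\eta)$. Lemma 3 with $\delta=\sqrt\varepsilon$ gives

$$\limsup_n\Gamma_e^{n,\varepsilon}(R)\le g(\sqrt\varepsilon)+2\|c_e\|_\infty\sqrt\varepsilon.$$

Conversely, take any encoder $\sigma$ and let $M=(M_0,M_1,M_2)$. The graph of $Q^\sigma$ consists of $n$ copies of one graph, indexed by $T$. So its orbit is a function of $M$.

The law of $U_T$ given $M$ is the conditional mean of the empirical distribution of $U^n$. Its expected total variation distance from $\mathcal P_U$ is therefore at most $\sqrt{|\mathcal U|/n}$. A maximal coupling given $M$ yields $\tilde U\sim\mathcal P_U$, independent of $M$, with $\mathbb P(\tilde U\ne U_T)\le\sqrt{|\mathcal U|/n}$.

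Replacing $U_T$ by $\tilde U$ in $Q^\sigma$ gives a structure satisfying (3). Costs and regrets change by $O(n^{-1/2})$, uniformly in $\sigma$. Hence

$$\liminf_n\Gamma_e^{n,\varepsilon}(R)\ge g(\varepsilon/2).$$

Letting $\varepsilon\to0$ in the two inequalities proves the theorem. ∎

## References

[1] R. Bou Rouphael and M. Le Treust, "Strategic communication with cost-dependent decoders via the Gray-Wyner network," arXiv:2208.09749, 2022.

[2] R. M. Gray and A. D. Wyner, "Source coding for a simple network," *Bell Syst. Tech. J.*, vol. 53, 1974.

[3] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *Amer. Econ. Rev.*, vol. 101, 2011.

[4] M. Le Treust and T. Tomala, "Persuasion with limited communication capacity," *J. Econ. Theory*, vol. 184, 2019.

[5] R. Bou Rouphael and M. Le Treust, "Strategic successive refinement coding for Bayesian persuasion with two decoders," arXiv:2105.06201, 2021.

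[6] R. Bou Rouphael and M. Le Treust, "Strategic communication via cascade multiple description network," arXiv:2210.00533, 2022.

[7] L. Mathevet, J. Perego, and I. Taneva, "On information design in games," *J. Polit. Econ.*, vol. 128, 2020.

[8] S. Morris, D. Oyama, and S. Takahashi, "Implementation via information design in binary-action supermodular games," *Econometrica*, vol. 92, 2024.

[9] O. Gossner, "Comparison of information structures," *Games Econ. Behav.*, vol. 30, 2000.

[10] E. Lehrer, D. Rosenberg, and E. Shmaya, "Garbling of signals and outcome equivalence," *Games Econ. Behav.*, vol. 81, 2013.

[11] L. Pahl, "Information spillover in multiple zero-sum games," arXiv:2111.01647, 2021.

[12] R. J. Aumann, "Subjectivity and correlation in randomized strategies," *J. Math. Econ.*, vol. 1, 1974.

[13] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

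[14] E. C. Song, P. Cuff, and H. V. Poor, "The likelihood encoder for lossy compression," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[15] Z. Zhang and T. Berger, "New results in binary multiple descriptions," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[16] C. Schieler and P. Cuff, "Rate-distortion theory for secrecy systems," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[17] E. Dekel, D. Fudenberg, and S. Morris, "Topologies on types," *Theor. Econ.*, vol. 1, 2006.

[18] D. Bergemann, S. Morris, and R. Veiel, "A strategic topology on information structures," arXiv:2411.09149, 2024.

[19] J.-F. Mertens and S. Zamir, "Formulation of Bayesian analysis for games with incomplete information," *Int. J. Game Theory*, vol. 14, 1985.

[20] P. A. Loeb, "Conversion from nonstandard to standard measure spaces and applications in probability theory," *Trans. Amer. Math. Soc.*, vol. 211, 1975.

[21] N. J. Cutland, *Loeb Measures in Practice: Recent Advances*, Lecture Notes in Mathematics 1751. Springer, 2000, ch. 1.
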